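# Approximate Computational Sufficiency Beyond Connected Components for Sign-Invariant Joint Matrix Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized matrix estimators with a convex, sign-invariant generator, including the joint Graphical Lasso, convex sparse PCA and the Ising likelihood, share an exact reduction to the connected components of a screening graph. When that graph is connected, nothing is removed. We determine how far the whole family can be reduced on an arbitrary graph if the loss may be as large as the optimal value under an off-diagonal penalty inflated by $1+\varepsilon$.

First, for inputs whose entries obey known bounds separated from the screening threshold, we find the number of bits needed to serve every estimator, up to constant factors in $\varepsilon$. It is determined by the $\ell_1$ embeddings of the graph, and entrywise rounding attains it. Second, we characterize exactly the sparsity patterns, common to all matrices, that contain an approximate solution of every estimator. Each contains a shortest-path band, and that band suffices after at most a logarithmic increase in $\varepsilon$.

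Reducing the data and reducing the search space turn out to be different problems. For bounded-degree graphs with uniform edge strengths, a band of bounded width reduces the data at every accuracy exactly when the graphs coarsely embed in Hilbert space. Patterns with bounded rows exist at every accuracy exactly when the graphs have Yu's Property A. The lower bounds concern the family as a whole, not each member.

## 1 Introduction

Many methods for estimating related precision matrices, covariance matrices or principal subspaces minimize a convex loss plus an entrywise penalty. With $d$ variables and $K$ populations, both the input and the unknown have order $Kd^2$ entries. It is therefore useful to know, before choosing a loss, which parts of the input and of the parameter space can be discarded.

For the Graphical Lasso, Witten et al. (2011) and Mazumder & Hastie (2012) showed that the problem splits along the components of the thresholded covariance matrix. Danaher et al. (2014) and Yang et al. (2015) treated group and fused penalties, and Tang et al. (2015) allowed the blocks to vary between populations. Vu (2018) traced the phenomenon to invariance under sign changes of the variables. He called a statistic *computationally sufficient* if every estimator in a family can be computed from it. Sasan & Vu, whose paper is our starting point, proved that one block diagonal reduction is sufficient for all sign-invariant joint estimators with a given group or fusion penalty.

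These rules need the screening graph to be disconnected. A single chain of strong correlations through all the variables defeats them, although one expects the entry linking the two ends of a long chain to matter very little.

Some results reach connected graphs for particular losses. Hsieh et al. (2012) bound the error of block approximations to the Graphical Lasso, and Fattahi & Sojoudi (2019) give conditions under which its support agrees with thresholding. Del Pia et al. (2024) approximate sparse PCA by thresholding until the graph fragments. To our knowledge, no earlier work determines what the whole family can afford to lose, or gives a lower bound against arbitrary approximate reductions.

Our tools come from several places. The masking inequality is the averaging argument of Vu (2018), and comparing reductions by their worst-case cost follows Le Cam (1964). The duality between cut conditions and $\ell_1$ metrics comes from multicommodity flows (Avis & Deza, 1991; Linial et al., 1995). Approximation by deleting a few edges goes back to Baker (1994), and Romero et al. (2021) characterize its reach for constraint satisfaction through a related duality. Our random partition is that of Călinescu et al. (2005), analyzed as in Fakcharoenphol et al. (2004). What is new is that this geometry gives both upper and lower bounds for computational sufficiency.

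### 1.1 Contributions

We give each edge of the screening graph a length, the reciprocal of its excess over the threshold. Accuracy $\varepsilon$ means a loss no larger than the optimal value after inflating the off-diagonal penalty by $1+\varepsilon$.

1. We determine the size in bits of the smallest approximately sufficient statistic, up to constant factors in $\varepsilon$, on any class of inputs defined by entrywise bounds separated from the threshold (Theorem 3.2). The constants depend only on the separation. The lower bound holds for every encoding.

2. We characterize the common sparsity patterns that are valid for the whole family at a given input. A shortest-path band is optimal up to a factor in $\varepsilon$ that is logarithmic in the growth of balls (Theorem 3.4). It can be exploited with block diagonal solvers (Corollary 4.1).

3. For bounded-degree graphs with uniform strengths, we identify the two kinds of dimension-free reduction with coarse embeddability and Property A (Theorem 3.5). On the hypercube, the sizes of the two reductions are nearly linear and, for small fixed $\varepsilon$, nearly quadratic in $d$ (Proposition 5.1).

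Section 2 sets up the family, Section 3 states the main results, Section 4 gives the algorithm, and Section 5 works out examples. Section 6 discusses limitations. The proofs are in the appendix.

**Notation** For a tuple $\mathbb X$ of $K$ symmetric $d\times d$ matrices, $\mathbb X_{ij}\in\mathbb R^K$ collects the entries in position $(i,j)$. We put $\langle\mathbb X,\Theta\rangle=\sum_{ij}\langle\mathbb X_{ij},\Theta_{ij}\rangle$ and $(W\circ\Theta)_{ij}=W_{ij}\Theta_{ij}$. We write $\log^+t=\max(\log_2t,0)$ and
$$\mathrm{Cut}_d=\operatorname{conv}\{yy^\top: y\in\{-1,1\}^d\}.$$

## 2 Joint Estimation to a Prescribed Accuracy

### 2.1 The Family of Estimators

Fix a norm $\rho$ on $\mathbb R^K$, with dual norm $\rho_*$. For $\lambda_1>0$ and $\lambda_2\ge0$, the Group Lasso and Generalized Lasso penalties correspond to
$$\rho(y)=\lambda_1\|y\|_1+\lambda_2\|y\|_q,\qquad \rho(y)=\lambda_1\|y\|_1+\lambda_2\|By\|_1 .$$

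**Definition 2.1.** A *generator* is a proper closed convex function $\mathcal A$ on tuples with $\mathcal A(yy^\top\circ\Theta)=\mathcal A(\Theta)$ for all $y\in\{-1,1\}^d$. The family $\mathcal M$ consists of the estimators that minimize
$$L(\mathbb X,\Theta)=\mathcal A(\Theta)-\langle\mathbb X,\Theta\rangle+\sum_{ij}\rho(\Theta_{ij}) \tag{2.1}$$
for some generator. The problem is *well posed* at $\mathbb X$ if its set of minimizers is nonempty and bounded.

Sasan & Vu study the subfamily $\mathcal M_{\rm add}$ in which $\mathcal A(\Theta)=\sum_kA(\Theta^{(k)})$. It contains the joint versions of the Graphical Lasso, Fantope sparse PCA, positive definite covariance estimation and the Ising likelihood. The two families coincide for $K=1$. Corollary 3.6 transfers our results to $\mathcal M_{\rm add}$ for larger $K$.

### 2.2 Approximate Solutions

Let $P(\Theta)=\sum_{i\ne j}\rho(\Theta_{ij})$ be the off-diagonal penalty.

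**Definition 2.2.** A tuple $\Theta$ is an *$\varepsilon$-solution* at $\mathbb X$ if
$$L(\mathbb X,\Theta)\le L(\mathbb X,\Xi)+\varepsilon P(\Xi)\quad\text{for every }\Xi .$$

This definition needs no smoothness or curvature, and it has two useful consequences.

First, if $\mathcal A$ is differentiable at an exact minimizer $\widehat\Theta$, the optimality condition bounds the Bregman divergence of $\Theta$ from $\widehat\Theta$ by $\varepsilon P(\widehat\Theta)$. For a log-partition function, this is a Kullback–Leibler divergence between the fitted models.

Second, suppose a population tuple $\Sigma$ satisfies $\rho_*(\mathbb X_{ij}-\Sigma_{ij})\le1$ for all $i,j$. Then, for every $\Xi$,
$$\mathcal A(\Theta)-\langle\Sigma,\Theta\rangle\le L(\mathbb X,\Theta)\le\mathcal A(\Xi)-\langle\Sigma,\Xi\rangle+(2+\varepsilon)\sum_{ij}\rho(\Xi_{ij}).$$
So the basic oracle inequality survives with $2+\varepsilon$ in place of $2$.

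### 2.3 The Screening Metric

Let $S=(s_{ij})_{i\ne j}$ be a symmetric array of nonnegative *strengths*. Its graph has an edge wherever $s_{ij}>1$. For $s_{ij}=\rho_*(\mathbb X_{ij})$, this is the screening graph of Sasan & Vu.

Give each edge the weight $w_{ij}=s_{ij}-1$ and the length $1/w_{ij}$. Let $\operatorname{dist}$ be the shortest-path distance, infinite between components. The *band* of width $r$ is
$$H_r=\{(i,j):\operatorname{dist}(i,j)<r\}.$$
Let $\mathrm{Lip}_S$ be the set of pseudometrics $\ell_{ij}=\|f(i)-f(j)\|_1$, with $f$ mapping into some $\mathbb R^m$, such that $\ell_{ij}\le1/w_{ij}$ on every edge. Equivalently, $\ell\le\operatorname{dist}$.

## 3 Approximately Sufficient Reductions

### 3.1 Entrywise Rounding Is an Optimal Reduction of the Data

Let $\mathcal X(S)$ be the set of inputs with $\rho_*(\mathbb X_{ij})\le s_{ij}$ for all $i\ne j$. The diagonals are always retained and are not counted.

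**Definition 3.1.** A map $R$ on $\mathcal X(S)$ is *$\varepsilon$-sufficient* if each generator has a decoder $f$ such that $f(R(\mathbb X),\operatorname{diag}\mathbb X)$ is an $\varepsilon$-solution at every well-posed $\mathbb X\in\mathcal X(S)$. Let $b_S(\varepsilon)$ be the base-two logarithm of the smallest number of values taken by such a map.

No regularity or efficiency is required of $R$ or $f$. Define
$$\Lambda_S(t)=\inf_{\ell\in\mathrm{Lip}_S}\ \sum_{i<j}\log^+\frac{s_{ij}}{t\,(1+\ell_{ij})}.$$

**Theorem 3.2.** *Suppose that $|s_{ij}-1|\ge\gamma$ for all $i\ne j$, where $0<\gamma\le1$. For every $d$, $K$, norm $\rho$ and $\varepsilon>0$,*
$$K\,\Lambda_S\!\left(\frac{175\,\varepsilon}{\gamma}\right)\ \le\ b_S(\varepsilon)\ \le\ K\,\Lambda_S\!\left(\frac{\gamma\,\varepsilon}{24}\right). \tag{3.1}$$
*The upper bound is attained by rounding each $\mathbb X_{ij}$ separately. The lower bound holds even if only smooth, strongly convex generators must be served.*

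**What the family reads** The reduction embeds the variables in $\ell_1$ and records $\mathbb X_{ij}$ to a precision proportional to $\varepsilon(1+\ell_{ij})$. Pairs placed far enough apart are not recorded at all. The decoder solves the original problem on the rounded data, with extra penalty where the rounding is coarse. Up to the constants in (3.1), no sketch that mixes entries does better.

**The exact theory as a limit** Different components can be placed arbitrarily far apart, so they contribute nothing to $\Lambda_S$. As $\varepsilon\to0$, the ratio $b_S(\varepsilon)/\log_2(1/\varepsilon)$ tends to $K$ times the number of within-component pairs with $s_{ij}>0$. These are the coordinates that single-linkage thresholding retains.

**The separation condition** The condition restricts the bounds $S$, not the data. Any input belongs to a class with $\gamma=1/2$. Take $s_{ij}=1/2$ when $\rho_*(\mathbb X_{ij})\le1/2$, and otherwise take the smallest power of two that is at least $\max\{2,\rho_*(\mathbb X_{ij})\}$. If $S$ is chosen from the data, it must be stored too.

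**Evaluating the bound** When $\operatorname{dist}$ is itself an $\ell_1$ metric, it attains the infimum in $\Lambda_S$. In general, every $d$-point metric embeds in $\ell_1$ with distortion $O(\log d)$ (Bourgain, 1985). Substituting $\operatorname{dist}$ for $\ell$ therefore changes the argument of $\Lambda_S$ by at most that factor.

### 3.2 Shortest-Path Bands Are Nearly Optimal Screens

A *pattern* is a symmetric set of ordered pairs that contains the diagonal.

**Definition 3.3.** A pattern $H$ is an *$\varepsilon$-screen* for $\mathbb X$ if every problem in $\mathcal M$ that is well posed at $\mathbb X$ has an $\varepsilon$-solution vanishing outside $H$.

Let $N(i,r)$ be the number of $j$ with $\operatorname{dist}(i,j)<r$, and put
$$\kappa_r=\max\left\{8,\ 4\max_i\ln\frac{N(i,r)}{N(i,r/8)}\right\}.$$

**Theorem 3.4.** *Let $\mathbb X$ be any input, let $s_{ij}=\rho_*(\mathbb X_{ij})$, and let $\varepsilon,r>0$.*

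*(a) A pattern $H$ is an $\varepsilon$-screen if and only if some $W\in\mathrm{Cut}_d$ vanishes outside $H$ and satisfies*
$$(1-W_{ij})\,s_{ij}+|W_{ij}|\le1+\varepsilon\quad\text{for all }i\ne j. \tag{3.2}$$

*(b) Every $\varepsilon$-screen contains $H_{1/\varepsilon}$.*

*(c) The band $H_r$ is a $(\kappa_r/r)$-screen.*

Thus the entries that every $\varepsilon$-screen must keep already form a $\kappa_{1/\varepsilon}\varepsilon$-screen. The factor is always $O(\log d)$. It is bounded when doubling the radius of a ball increases its size by a bounded factor. No separation condition is needed. By (a), screens depend on the input only through $S$, so we also speak of screens for $S$.

### 3.3 Dimension-Free Reductions

For a graph $G$, let $S(G)$ equal $2$ on edges and $1/2$ elsewhere. Then $\operatorname{dist}$ is the usual graph distance and we may take $\gamma=1/2$.

Let $(G_n)$ be a sequence of finite connected graphs with uniformly bounded degrees. It has *Property A* (Yu, 2000) if for each $\eta>0$ there is an $r$ such that every $G_n$ carries real unit vectors $\xi_i$ with
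$$\|\xi_i-\xi_j\|_2\le\eta\ \text{ on edges},\qquad\langle\xi_i,\xi_j\rangle=0\ \text{ if }\operatorname{dist}(i,j)\ge r.$$
This is the formulation in Willett (2009, Theorem 1.2.4), required uniformly in $n$.

The sequence *coarsely embeds* if there is a nondecreasing $\psi(t)\to\infty$ such that each $\mathrm{Lip}_{S(G_n)}$ contains an $\ell\ge\psi(\operatorname{dist})$. This is equivalent to coarse embeddability in Hilbert space, because finite Euclidean metrics are $\ell_1$ metrics and square roots of $\ell_1$ metrics are Euclidean.

**Theorem 3.5.** *Let $(G_n)$ be as above.*

*(a) The sequence has Property A if and only if, for every $\varepsilon>0$, there is a $D$ such that each $S(G_n)$ has an $\varepsilon$-screen with at most $D$ entries per row.*

*(b) The sequence coarsely embeds if and only if, for every $\varepsilon>0$, there is an $r$ such that deleting the entries outside $H_r$ is $\varepsilon$-sufficient on each $\mathcal X(S(G_n))$.*

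Arzhantseva et al. (2012, Theorem 1.4) constructed bounded-degree graphs that coarsely embed but lack Property A. On these graphs, at any fixed accuracy, every estimator can be computed from boundedly many input entries per variable. Yet for small $\varepsilon$ no pattern with bounded rows accommodates the whole family.

**Corollary 3.6** (The additive family). *All the sufficiency and screening guarantees above hold for $\mathcal M_{\rm add}$. Suppose further that $\rho$ is a Group Lasso penalty, or a Generalized Lasso penalty with $B\mathbf 1=0$, such as any Fused Lasso. Then, for $\mathcal M_{\rm add}$:*

- *the lower bound in (3.1) holds without the factor $K$;*
- *Theorems 3.4 and 3.5(a) hold at inputs whose $K$ matrices are equal;*
- *Theorem 3.5(b) holds as stated.*

## 4 Algorithmic Consequences

### 4.1 General Recipe

A band can be exploited with a solver for block diagonal problems.

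1. Form the strengths $s_{ij}=\rho_*(\mathbb X_{ij})$ and choose $r$ with $\kappa_r\le\varepsilon r$.
2. Draw $\tau$ uniformly from $[r/4,r/2)$ and, independently, a uniformly random ordering of the variables.
3. Assign each $i$ to the first $c$ in that ordering with $\operatorname{dist}(c,i)\le\tau$. Variables assigned to the same $c$ form a block.
4. Minimize (2.1) over tuples that are block diagonal for this partition.

**Corollary 4.1.** *Each block has at most $D=\max_iN(i,r)$ variables. For any problem in $\mathcal M$ that is well posed at $\mathbb X$, the output is a $2\varepsilon$-solution with probability at least $1/2$. The output with the smallest loss among $m$ independent runs is a $2\varepsilon$-solution with probability at least $1-2^{-m}$.*

Steps 1–3 do not involve the generator, so the partitions can be reused across estimators. Given a graph with edge set $E$ and a width $r$, truncated shortest-path searches carry out Steps 2 and 3 in time $O(D(d+|E|)\log d)$.

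### 4.2 Example: The Joint Ising Model

On a connected screening graph, the exact reduction leaves a partition function with $2^d$ terms. The Ising log-partition function is additive over blocks, so in Step 4 the loss and a subgradient cost $O(KdD2^D)$ operations for the likelihood part, plus the penalty.

Suppose that $N(i,r)\le\exp(o(r))$ as $r\to\infty$, uniformly over a class of inputs. This holds for chains and for lattices of fixed dimension with bounded strengths. Then $\kappa_r/r\to0$ uniformly. For fixed $\varepsilon$, each run therefore consists of at most $d$ independent problems whose size does not depend on $d$. The same holds for the joint Graphical Lasso. No condition on temperature or eigenvalues is used.

## 5 Worked Examples

Let $h_2$ be the binary entropy function.

**Proposition 5.1.** *Take $S=S(G)$.*

*(a) Let $G$ be the grid $\{1,\dots,m\}^k$ with $k$ fixed, and let $1/m\le\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. Then $b_S(\varepsilon)=\Theta(Kd\,\varepsilon^{-k})$, and the smallest $\varepsilon$-screen has $\Theta(d\,\varepsilon^{-k})$ entries.*

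*(b) Let $G$ be the hypercube on $d=2^n$ vertices, and fix $0<\varepsilon<1/2$. Then $b_S(\varepsilon)\le Kd(\log d)^{O(1/\varepsilon)}$ as $d\to\infty$, whereas every $\varepsilon$-screen has at least $d^{\,2-h_2(\varepsilon)}/4$ entries.*

*(c) Let $G$ be connected and regular, with normalized Laplacian spectral gap $\sigma$. Then*
$$b_S(\varepsilon)\ge\frac{Kd^2}{8}\log^+\frac{\sigma}{4200\,\varepsilon}.$$
*If $\varepsilon<\sigma/2$, every $\varepsilon$-screen has at least $d^2/4$ entries.*

The exact reduction removes nothing on any of these graphs. At small fixed accuracy, grids permit both reductions, hypercubes permit strong compression but little screening, and expanders permit neither.

Part (c) also shows that the logarithm in Theorem 3.4 is needed. On bounded-degree expanders, a band of width $r=c\log d$ has $o(d^2)$ entries when $c$ is small. It is therefore not an $\varepsilon$-screen for any $\varepsilon<\sigma/2$.

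## 6 Discussion

Connected components describe what the family can discard at zero error. At positive error, the relevant object is the metric of the screening graph. Its $\ell_1$ embeddings determine how much data must be kept, and the masks in (3.2) determine which parameters must be kept.

**Scope of the lower bounds.** The bounds apply to reductions that serve the whole family. The witnesses for Theorem 3.2 are Ising log-partition functions with reweighted interactions and a small ridge term. Those for Theorem 3.4 are indicators of polytopes. A single estimator, or a subfamily with more symmetry, may admit a smaller reduction.

**Scope of the guarantees.** An $\varepsilon$-solution need not have the support of an exact solution. Preserving fast statistical rates may require $\varepsilon$ to shrink with the sample size. Our patterns are shared by all $K$ matrices. We have not optimized the constants, and we do not claim that the best embedding in $\Lambda_S$ can be found efficiently.

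## References

- Arzhantseva, G., Guentner, E., and Špakula, J. (2012). Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*
- Avis, D. and Deza, M. (1991). The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks*.
- Baker, B. (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*.
- Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*
- Călinescu, G., Karloff, H., and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*
- Danaher, P., Wang, P., and Witten, D. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *JRSS B*.
- Del Pia, A., Zhou, D., and Zhu, Y. (2024). Efficient sparse PCA via block-diagonalization. arXiv:2410.14092.
- Deza, M. and Laurent, M. (1997). *Geometry of Cuts and Metrics*. Springer.
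- Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*
- Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding: equivalence and closed-form solutions. *JMLR*.
- Hsieh, C.-J., Dhillon, I., Ravikumar, P., and Banerjee, A. (2012). A divide-and-conquer method for sparse inverse covariance estimation. *NIPS*.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
- Linial, N., London, E., and Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica*.
- Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *JMLR*.
- Nowak, P. (2007). Coarsely embeddable metric spaces without Property A. *J. Funct. Anal.*
- Romero, M., Wrochna, M., and Živný, S. (2021). Treewidth-pliability and PTAS for Max-CSPs. *SODA*.
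- Sasan, P. and Vu, V. Q. Computationally sufficient reductions for joint multiple matrix estimators with sparsity and fusion. OpenReview KK9RHgSbdp.
- Tang, Q., Yang, C., Peng, J., and Xu, J. (2015). Exact hybrid covariance thresholding for joint graphical lasso. arXiv:1503.02128.
- Vu, V. Q. (2018). Group invariance and computational sufficiency. arXiv:1807.05985.
- Willett, R. (2009). Some notes on Property A. In *Limits of Graphs in Group Theory and Computer Science*. arXiv:math/0612492.
- Witten, D., Friedman, J., and Simon, N. (2011). New insights and faster computations for the graphical lasso. *JCGS*.
- Yang, S., Lu, Z., Shen, X., Wonka, P., and Ye, J. (2015). Fused multiple graphical lasso. *SIAM J. Optim.*
- Yu, G. (2000). The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.*

# Appendix

## A Some Facts about Cuts and Masks

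For $U\subseteq\{1,\dots,d\}$, let $\delta_U(i,j)$ be $1$ if exactly one of $i,j$ lies in $U$, and $0$ otherwise. The $\ell_1$ pseudometrics on $d$ points are exactly the sums $\sum_U\alpha_U\delta_U$ with $\alpha_U\ge0$ (Deza & Laurent, 1997). In particular, $\mathrm{Lip}_S$ is a polyhedron.

Each $W\in\mathrm{Cut}_d$ equals $\mathbb E\,yy^\top$ for a random sign vector $y$. This gives four facts.

- $W$ is positive semidefinite with unit diagonal, and $1-W_{ij}=2\Pr(y_i\ne y_j)$ is a pseudometric.
- The $0/1$ block matrix of any partition lies in $\mathrm{Cut}_d$: give the blocks independent fair signs.
- $\mathrm{Cut}_d$ is closed under entrywise products: multiply independent sign vectors.
- If $\ell$ is an $\ell_1$ pseudometric, then $(e^{-\ell_{ij}})\in\mathrm{Cut}_d$. Indeed, each factor $e^{-\alpha_U\delta_U}$ arises by flipping $U$ with probability $(1-e^{-\alpha_U})/2$.

**Lemma A.1** (Masking). *Let $\mathbb X\in\mathcal X(S)$ and $W\in\mathrm{Cut}_d$, and put $\varphi_{ij}(W)=(1-W_{ij})s_{ij}+|W_{ij}|-1$. For every generator and every $\Xi$,*
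$$L(\mathbb X,W\circ\Xi)\le L(\mathbb X,\Xi)+\sum_{i\ne j}\varphi_{ij}(W)\rho(\Xi_{ij}).$$
*Moreover, $\varphi_{ij}(W)\ge(1-W_{ij})(s_{ij}-1)$, with equality when $W_{ij}\ge0$.*

*Proof.* Convexity and invariance give $\mathcal A(W\circ\Xi)\le\mathcal A(\Xi)$. The diagonal is unchanged. The remaining terms in position $(i,j)$ change by
$$(1-W_{ij})\langle\mathbb X_{ij},\Xi_{ij}\rangle+(|W_{ij}|-1)\rho(\Xi_{ij})\le\varphi_{ij}(W)\rho(\Xi_{ij}).$$
The last assertion follows from $|W_{ij}|\ge W_{ij}$. ∎

A proper closed convex function with a nonempty bounded set of minimizers has compact sublevel sets. A well-posed problem therefore still has a minimizer after adding a nonnegative continuous function. It also has one after restriction to a pattern, since Lemma A.1 with $W=I$ supplies a feasible point of finite loss.

## B Proof of Theorem 3.2

Part 1 proves the upper bound. Parts 2 and 3 show that inputs with the same reduction differ entrywise by at most a multiple of $1+\ell$, for some $\ell\in\mathrm{Lip}_S$. Part 4 turns this into a bound on the number of bits.

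### B.1 Part 1: Rounding

**Lemma B.1.** *Let $\ell\in\mathrm{Lip}_S$ and $\eta_{ij}=\gamma\varepsilon(1+\ell_{ij})/8$. Suppose the problem is well posed at $\mathbb X\in\mathcal X(S)$. Let $\widetilde{\mathbb X}$ have the same diagonal and satisfy $\rho_*(\mathbb X_{ij}-\widetilde{\mathbb X}_{ij})\le\eta_{ij}$. Then*
$$\widetilde L(\Theta)=L(\widetilde{\mathbb X},\Theta)+\sum_{i\ne j}\eta_{ij}\rho(\Theta_{ij})$$
*has a minimizer, and every minimizer is an $\varepsilon$-solution at $\mathbb X$.*

*Proof.* We have
$$L(\mathbb X,\Theta)\le\widetilde L(\Theta)\le L(\mathbb X,\Theta)+2\sum_{i\ne j}\eta_{ij}\rho(\Theta_{ij}).$$
The first inequality shows that a minimizer $\widetilde\Theta$ exists. Put $z_{ij}=\varepsilon\ell_{ij}/2$ and $W_{ij}=e^{-z_{ij}}$. By Lemma A.1, for every $\Xi$,
$$L(\mathbb X,\widetilde\Theta)\le\widetilde L(W\circ\Xi)\le L(\mathbb X,\Xi)+\sum_{i\ne j}\big[(1-W_{ij})(s_{ij}-1)+2\eta_{ij}W_{ij}\big]\rho(\Xi_{ij}).$$
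It remains to bound each bracket by $\varepsilon$.

On an edge, $\ell_{ij}\le1/w_{ij}\le1/\gamma$. Hence $(1-W_{ij})w_{ij}\le z_{ij}w_{ij}\le\varepsilon/2$ and $2\eta_{ij}\le\varepsilon/2$.

Off the edges, $s_{ij}-1\le-\gamma$. With $z=z_{ij}$, the bracket is at most
$$-\gamma(1-e^{-z})+\gamma\varepsilon/4+\gamma ze^{-z}/2\le\varepsilon/4,$$
because $ze^{-z}\le1-e^{-z}$. ∎

Fix $\ell\in\mathrm{Lip}_S$. If $\eta_{ij}\ge s_{ij}$, round $\mathbb X_{ij}$ to zero. Otherwise, round it to an $\eta_{ij}$-net of the $\rho_*$-ball of radius $s_{ij}$. The usual volume argument gives a net with at most $(1+2s_{ij}/\eta_{ij})^K\le(3s_{ij}/\eta_{ij})^K$ points.

The decoder can form $\widetilde L$ from the rounded entries and the diagonal, so this map is $\varepsilon$-sufficient. Therefore
$$b_S(\varepsilon)\le K\sum_{i<j}\log^+\frac{24s_{ij}}{\gamma\varepsilon(1+\ell_{ij})}.$$
Taking the infimum over $\ell$ proves the upper bound.

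### B.2 Part 2: Generators that distinguish inputs

Given a tuple $\mathbb Y$, put $g_{ij}(v)=\langle\mathbb Y_{ij},v\rangle-\rho(v)$. This function is positively homogeneous and superadditive. Call a tuple $\Xi$ with zero diagonal *stable for $\mathbb Y$* if
$$\sum_{i<j}\delta_U(i,j)\,g_{ij}(\Xi_{ij})\ge0\quad\text{for every }U. \tag{B.1}$$

**Lemma B.2.** *Let $R$ be $\varepsilon$-sufficient. Suppose $\mathbb X,\mathbb X'\in\mathcal X(S)$ have the same diagonal and $R(\mathbb X)=R(\mathbb X')$. Put $\mathbb Y=(\mathbb X+\mathbb X')/2$ and $\mathbb F=(\mathbb X-\mathbb X')/2$. Then every $\Xi$ that is stable for $\mathbb Y$ satisfies $|\langle\mathbb F,\Xi\rangle|\le\varepsilon P(\Xi)$.*

*Proof.* Choose a symmetric tuple $\mathbb Q$ with $\rho_*(\mathbb Q_{ij})\le1$ and $\langle\mathbb Q_{ij},\Xi_{ij}\rangle=\rho(\Xi_{ij})$. Set $\mathbb Z=\mathbb Y-\mathbb Q$, so that $\langle\mathbb Z_{ij},\Xi_{ij}\rangle=g_{ij}(\Xi_{ij})$. For $\beta>0$, define
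$$\mathcal A(\Theta)=\frac1\beta\ln\sum_{y\in\{-1,1\}^d}\exp\big(\beta\langle yy^\top\circ\mathbb Z,\Theta\rangle\big)+\frac1\beta\|\Theta\|_F^2 .$$
This is a smooth, strongly convex generator, so its problem is well posed at every input.

The term $y=\mathbf 1$ gives $\mathcal A(\Theta)\ge\langle\mathbb Z,\Theta\rangle$. The penalty is at least $\langle\mathbb Q,\Theta\rangle$. Hence $L(\mathbb Y,\Theta)\ge0$ for every $\Theta$.

If $U=\{i:y_i=-1\}$, then $\langle\mathbb Z,\Xi\rangle-\langle yy^\top\circ\mathbb Z,\Xi\rangle$ is four times the sum in (B.1). So $y=\mathbf 1$ gives the largest exponent at $\Xi$. It follows that both $L(\mathbb Y,\Xi)$ and $L(\mathbb Y,0)$ are at most
$$\zeta=(d\ln2+\|\Xi\|_F^2)/\beta .$$

The decoder returns one tuple $\Theta$ that is an $\varepsilon$-solution at both inputs. Compare it with $\Xi$ at $\mathbb X$ and with $0$ at $\mathbb X'$:
$$L(\mathbb X,\Theta)\le\zeta-\langle\mathbb F,\Xi\rangle+\varepsilon P(\Xi),\qquad L(\mathbb X',\Theta)\le\zeta .$$
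The left sides add up to $2L(\mathbb Y,\Theta)\ge0$. Letting $\beta\to\infty$ gives $\langle\mathbb F,\Xi\rangle\le\varepsilon P(\Xi)$. Exchanging the two inputs gives the other sign. ∎

### B.3 Part 3: From generators to an embedding

Fix $u,x\in\mathbb R^K$ with $\rho(u)=\rho_*(x)=\langle x,u\rangle=1$. Define closed $\rho_*$-balls $C_{ij}$ as follows.

- On an edge, the center is $(s_{ij}-w_{ij}/4)x$ and the radius is $w_{ij}/4$.
- Elsewhere, the center is $0$ and the radius is $s_{ij}$.

Let $\mathcal C$ be the set of tuples with zero diagonal and $\mathbb X_{ij}\in C_{ij}$ for $i<j$. It is a convex subset of $\mathcal X(S)$. On an edge, every $z\in C_{ij}$ satisfies
$$\langle z,u\rangle\ge1+w_{ij}/2. \tag{B.2}$$
Since $w_{ij}/s_{ij}\ge\gamma/(1+\gamma)\ge\gamma/2$ on edges, every $C_{ij}$ has radius at least $\gamma s_{ij}/8$.

**Lemma B.3.** *Let $R$ be $\varepsilon$-sufficient. If $\mathbb X,\mathbb X'\in\mathcal C$ and $R(\mathbb X)=R(\mathbb X')$, then some $\ell\in\mathrm{Lip}_S$ satisfies*
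$$\Delta_{ij}:=\rho_*(\mathbb X_{ij}-\mathbb X'_{ij})\le8\varepsilon(1+\ell_{ij})\quad\text{for all }i<j.$$

*Proof.* Use $\mathbb Y$, $\mathbb F$ and $g_{ij}$ from Part 2. Unmarked sums run over $i<j$. Let $\mu\ge0$ be weights on pairs and $\nu\ge0$ weights on edges, extended by zero, such that
$$\sum(\nu_{ij}-\mu_{ij})\,\delta_U(i,j)\ge0\quad\text{for every }U. \tag{B.3}$$
We first show that
$$\sum\mu_{ij}\Delta_{ij}\le2\varepsilon\sum\mu_{ij}+8\varepsilon\sum_{\rm edges}\nu_{ij}/w_{ij}. \tag{B.4}$$

Choose $v_{ij}$ with $\rho(v_{ij})=1$ and $|\langle\mathbb F_{ij},v_{ij}\rangle|=\Delta_{ij}/2$. Changing its sign if necessary, arrange that $\langle\mathbb Y_{ij},v_{ij}\rangle\ge0$. Then $g_{ij}(v_{ij})\ge-1$.

Let $\mu^+$ be the restriction of $\mu$ to the pairs with $\langle\mathbb F_{ij},v_{ij}\rangle\ge0$, and let $\mu^-=\mu-\mu^+$. Put $c_{ij}=2\nu_{ij}/w_{ij}$ on edges and $c_{ij}=0$ elsewhere. Define symmetric tuples with zero diagonal by
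$$\Xi^\pm_{ij}=c_{ij}u+\mu^\pm_{ij}v_{ij}.$$

As $\mathbb Y\in\mathcal C$, (B.2) gives $g_{ij}(c_{ij}u)\ge\nu_{ij}$. By superadditivity, $g_{ij}(\Xi^\pm_{ij})\ge\nu_{ij}-\mu_{ij}$. Both tuples are therefore stable, by (B.3). Lemma B.2 now yields
$$\sum\mu_{ij}\Delta_{ij}=\langle\mathbb F,\Xi^+-\Xi^-\rangle\le\varepsilon\big(P(\Xi^+)+P(\Xi^-)\big)\le2\varepsilon\sum(2c_{ij}+\mu_{ij}),$$
which is (B.4).

Now consider the following linear system in $\alpha_U\ge0$, where $\ell=\sum_U\alpha_U\delta_U$:
$$\ell_{ij}\ge\frac{\Delta_{ij}-2\varepsilon}{8\varepsilon}\ \text{ for all pairs},\qquad\ell_{ij}\le\frac1{w_{ij}}\ \text{ on edges}.$$
If it were infeasible, Farkas' lemma would supply multipliers $\mu,\nu\ge0$ that satisfy (B.3) and violate (B.4). So it has a solution, which proves the lemma. ∎

### B.4 Part 4: Counting

Let $R$ be $\varepsilon$-sufficient with $2^b$ values. Pairs with $s_{ij}=0$ are constant on $\mathcal C$ and contribute nothing to $\Lambda_S$, so we omit them.

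Let $\mathcal D$ be the set of arrays $\Delta$ with $\Delta\le8\varepsilon(1+\ell)$ entrywise for some $\ell\in\mathrm{Lip}_S$. It is the projection of a polyhedron, and hence closed and convex.

The closures of the fibers of $R$ in $\mathcal C$ cover $\mathcal C$. One of them, $\mathcal C_0$, has volume at least $2^{-b}\operatorname{vol}(\mathcal C)$. Let $\mathbb X,\mathbb X'$ be independent and uniform on $\mathcal C_0$.

By Lemma B.3 and closedness, the array $\rho_*(\mathbb X_{ij}-\mathbb X'_{ij})$ always lies in $\mathcal D$. By convexity, so does its expectation. Thus a single $\ell\in\mathrm{Lip}_S$ satisfies
$$0<m_{ij}:=\mathbb E\,\rho_*(\mathbb X_{ij}-\mathbb X'_{ij})\le8\varepsilon(1+\ell_{ij})\quad\text{for all }i<j.$$

Let $\mathsf h$ be differential entropy in bits. All entropies below are finite, because the densities are bounded and have bounded support. Since $\mathsf h(\mathbb X)=\log_2\operatorname{vol}(\mathcal C_0)$, subadditivity gives
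$$b\ge\sum_{i<j}\big[\log_2\operatorname{vol}(C_{ij})-\mathsf h(\mathbb X_{ij})\big], \tag{B.5}$$
and each summand is nonnegative.

Fix a pair and write $m=m_{ij}$. By averaging over $\mathbb X'_{ij}$, some $a\in\mathbb R^K$ has $\mathbb E\rho_*(\mathbb X_{ij}-a)\le m$. If $\omega$ is the volume of the unit $\rho_*$-ball, then
$$\int_{\mathbb R^K}e^{-K\rho_*(z-a)/m}\,dz=K!\,\omega\,(m/K)^K\le\omega m^K .$$
Relative entropy with respect to the normalized integrand is nonnegative, so $\mathsf h(\mathbb X_{ij})\le\log_2\big(\omega(em)^K\big)$.

Since $\operatorname{vol}(C_{ij})\ge\omega(\gamma s_{ij}/8)^K$, the summand in (B.5) is at least
$$K\log^+\frac{\gamma s_{ij}}{64e\,\varepsilon(1+\ell_{ij})}.$$
As $64e<175$, the lower bound follows. Only the smooth, strongly convex generators of Lemma B.2 were used. ∎

## C Proofs of Theorem 3.4 and Corollary 4.1

**Part (a).** Condition (3.2) says that $\varphi_{ij}(W)\le\varepsilon$. Given such a $W$, let $\Theta$ minimize the loss among tuples that vanish outside $H$. By Lemma A.1, for every $\Xi$,
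$$L(\mathbb X,\Theta)\le L(\mathbb X,W\circ\Xi)\le L(\mathbb X,\Xi)+\varepsilon P(\Xi).$$

Conversely, let $H$ be an $\varepsilon$-screen. Let $\mathcal W$ be the set of matrices in $\mathrm{Cut}_d$ that vanish outside $H$. It is compact and convex, and it contains $I$.

Take strictly positive weights $\mu_{ij}$, $i<j$, that sum to one. Choose $v_{ij}$ with $\rho(v_{ij})=1$ and $\langle\mathbb X_{ij},v_{ij}\rangle=s_{ij}$. Let $\Xi$ be the symmetric tuple with zero diagonal and $\Xi_{ij}=\mu_{ij}v_{ij}$.

The convex indicator of $\{W\circ\Xi:W\in\mathrm{Cut}_d\}$ is a generator with compact domain. So it has an $\varepsilon$-solution $W\circ\Xi$ that vanishes outside $H$. Every off-diagonal $\Xi_{ij}$ is nonzero, and hence $W\in\mathcal W$. For this generator,
$$2\sum_{i<j}\mu_{ij}\varphi_{ij}(W)=L(\mathbb X,W\circ\Xi)-L(\mathbb X,\Xi)\le\varepsilon P(\Xi)=2\varepsilon .$$

Thus $\min_{W\in\mathcal W}\sum\mu_{ij}\varphi_{ij}(W)\le\varepsilon$ for positive $\mu$, and by continuity for every probability vector $\mu$. Each $\varphi_{ij}$ is convex and continuous. The minimax theorem gives one $W\in\mathcal W$ with $\max_{i<j}\varphi_{ij}(W)\le\varepsilon$.

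**Part (b).** Take $W$ from (a). By the last assertion of Lemma A.1, $1-W_{ij}\le\varepsilon/w_{ij}$ on edges. Since $1-W$ is a pseudometric, $1-W_{ij}\le\varepsilon\operatorname{dist}(i,j)$ for every pair. Outside $H$ we have $W_{ij}=0$, so $\operatorname{dist}(i,j)\ge1/\varepsilon$.

**Part (c).** Use the partition of Section 4.1. Its blocks have diameter at most $2\tau<r$. We repeat the known analysis to show that
$$\Pr(i,j\text{ lie in different blocks})\le\kappa_r\operatorname{dist}(i,j)/r. \tag{C.1}$$
Write $a=\operatorname{dist}(i,j)$. Since $\kappa_r\ge8$, we may assume $a<r/8$.

For each vertex $c$, let $m_c\le M_c$ be its two distances to $i$ and $j$, so that $M_c\le m_c+a$. List the vertices by increasing $m_c$. The pair is separated only if the first vertex in the random ordering with $m_c\le\tau$ has $M_c>\tau$.

For the $q$th listed vertex to be this one, we need $\tau\in[m_c,M_c)$, which has probability at most $4a/r$. It must also precede the first $q-1$ listed vertices in the random ordering. That is an independent event of probability $1/q$.

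Vertices with $m_c<r/8$ cannot separate the pair, since then $M_c<r/4\le\tau$. They occupy at least the first $N(i,r/8)$ places. Vertices with $m_c\ge r/2$ cannot separate it either, and at most $N(i,r)$ vertices have $m_c<r/2$. So the probability is at most
$$\frac{4a}{r}\sum_{q=N(i,r/8)+1}^{N(i,r)}\frac1q\le\frac{4a}{r}\ln\frac{N(i,r)}{N(i,r/8)},$$
which proves (C.1).

Let $W$ be the expected block matrix of the partition. It is nonnegative, lies in $\mathrm{Cut}_d$, and vanishes outside $H_r$. On edges, $\operatorname{dist}(i,j)\le1/w_{ij}$, so $\varphi_{ij}(W)\le\kappa_r/r$. Elsewhere, $\varphi_{ij}(W)\le0$. Now apply (a). ∎

**Corollary 4.1.** The bound on block sizes follows from the bound on diameters. Let $\Xi$ minimize $L(\mathbb X,\cdot)+2\varepsilon P$. Let $J$ be the sum of $w_{ij}\rho(\Xi_{ij})$ over the ordered pairs that form an edge between different blocks.

By Lemma A.1, the output has loss at most $L(\mathbb X,\Xi)+J$. By (C.1), $\mathbb EJ\le\varepsilon P(\Xi)$. Markov's inequality gives $J\le2\varepsilon P(\Xi)$ with probability at least $1/2$. On that event, the output is a $2\varepsilon$-solution by the choice of $\Xi$. Independence gives the last claim. ∎

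## D Proofs of Theorem 3.5 and Corollary 3.6

**Theorem 3.5(a).** Assume Property A, and take vectors $\xi_i$ for a small $\eta$. The matrix $M_{ij}=\langle\xi_i,\xi_j\rangle^2$ is a correlation matrix. The signs of a centered Gaussian vector with covariance $M$ have second moments
$$W_{ij}=\tfrac2\pi\arcsin M_{ij}.$$
So $W\in\mathrm{Cut}_d$ is nonnegative and vanishes outside $H_r$. If $\eta$ is small enough in terms of $\varepsilon$, then $1-W_{ij}\le\varepsilon$ on edges, and (3.2) holds. The rows of $H_r$ are bounded because the degrees are.

Conversely, fix $\varepsilon<1/2$ and take an $\varepsilon$-screen with at most $D$ entries per row. Theorem 3.4(a) gives a matrix $W$ supported on it, with spectrum in $[0,D]$ and $W_{ij}\ge1-\varepsilon$ on edges.

We take an approximate square root, as in Willett (2009, proof of Theorem 1.2.4). Choose a real polynomial $p$, depending only on $D$ and $\varepsilon$, with $|p(t)^2-t|\le\varepsilon$ on $[0,D]$. Each column of $p(W)$ has at most $D'=D^{\deg p}$ nonzero entries. Its rows $\phi_i$ satisfy $|\langle\phi_i,\phi_j\rangle-W_{ij}|\le\varepsilon$.

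The support of each column induces a subgraph of $G_n$. Replace the column by its restrictions to the connected components of that subgraph. This preserves the norm of every row and the inner product of any two adjacent rows.

Each new column is supported on a connected set of at most $D'$ vertices. Rows at distance at least $D'$ are therefore orthogonal. After normalization, adjacent rows have inner product at least $(1-2\varepsilon)/(1+\varepsilon)$. Since $\varepsilon$ is arbitrary and $D'$ does not depend on $n$, Property A follows.

**Theorem 3.5(b).** Given a coarse embedding, choose $r\ge2$ with $\varepsilon(1+\psi(r))/16\ge1/2$. Entries outside $H_r$ are not edges, so they have dual norm at most $1/2$. Lemma B.1 allows them to be replaced by zero.

Conversely, put $\varepsilon_m=1/(8(1+4^m))$ for $m\ge1$, and let $r_m$ be the corresponding widths. Widening a band preserves sufficiency, so we may take $r_m\ge2$ and increasing to infinity.

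Fix $n$. Choose two tuples in $\mathcal C$ that agree on $H_{r_m}$ and equal $x/2$ and $-x/2$, respectively, outside it. They have the same reduction. Lemma B.3 gives $\ell^{(m)}\in\mathrm{Lip}_{S(G_n)}$ with $\ell^{(m)}_{ij}\ge4^m$ whenever $\operatorname{dist}(i,j)\ge r_m$.

As $G_n$ is connected, $\mathrm{Lip}_{S(G_n)}$ is compact and convex. It therefore contains $\ell=\sum_m2^{-m}\ell^{(m)}$. This pseudometric is at least $2^m$ at distances of $r_m$ or more. The widths do not depend on $n$, so the sequence coarsely embeds. ∎

**Corollary 3.6.** The guarantees pass to any subfamily. For the converses, let $\bar y$ be the mean of the coordinates of $y\in\mathbb R^K$. Both kinds of penalty satisfy $\rho(\bar y\mathbf 1)\le\rho(y)$. With $\lambda=\rho(\mathbf 1)/K$, it follows that $\rho_*(t\mathbf 1)=|t|/\lambda$.

The input $(X,\dots,X)$ therefore has the same strengths as $X$ in the single-matrix problem with norm $\lambda|\cdot|$. Let $L_1$ be the loss of that problem. For an additive generator, convexity gives
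$$L\big((X,\dots,X),\Theta\big)\ge K\,L_1(X,\bar\Theta),\qquad\bar\Theta=\frac1K\sum_k\Theta^{(k)}.$$
Equality holds for tuples of equal matrices, and for these $P$ also scales by $K$.

Hence the mean of a joint $\varepsilon$-solution is a single-matrix $\varepsilon$-solution, and it vanishes wherever the tuple does. Our witness generators are strongly convex or have compact domain, so their joint problems are well posed. All the lower bounds for $K=1$ now apply. ∎

## E Proof of Proposition 5.1

Here $\gamma=1/2$, so $K\Lambda_S(350\varepsilon)\le b_S(\varepsilon)\le K\Lambda_S(\varepsilon/48)$. On grids and hypercubes, $\operatorname{dist}$ is an $\ell_1$ metric and attains the infimum in $\Lambda_S$.

**A spectral bound for screens.** Let $G$ be regular with normalized Laplacian $\mathsf N$. Let $\Pi$ project onto the eigenspaces with eigenvalue at most $2\varepsilon$.

For an $\varepsilon$-screen $H$, take $W$ from Theorem 3.4(a). Then $\operatorname{tr}W=d$, and $\langle\mathsf N,W\rangle\le\varepsilon d$ because $1-W_{ij}\le\varepsilon$ on edges. Since $W\succeq0$ and $\mathsf N\succeq2\varepsilon(I-\Pi)$, we get $\langle\Pi,W\rangle\ge d/2$. The Cauchy–Schwarz inequality gives
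$$|H|\ge\|W\|_F^2\ge\frac{d^2}{4\operatorname{rank}\Pi}. \tag{E.1}$$

**Part (a).** Each vertex has $O(a^{k-1})$ vertices at distance $a$, so
$$\Lambda_S(t)\le Cd\sum_{1\le a\le2/t}a^{k-1}\log_2\frac2{ta}=O(d\,t^{-k}).$$
Each pair with $1+\operatorname{dist}\le1/(4t)$ contributes at least $1$. For $t=350\varepsilon$ in the stated range, there are $\Omega(d\,t^{-k})$ such pairs. For screens, $\kappa_r$ is bounded in terms of $k$, so Theorem 3.4(b) and (c) give matching orders.

**Part (b).** Only pairs at distance below $96/\varepsilon$ contribute to $\Lambda_S(\varepsilon/48)$. There are at most $d(n+1)^{96/\varepsilon}$ of them, and each contributes at most $\log_2(96/\varepsilon)$.

The eigenvalue $2j/n$ of $\mathsf N$ has multiplicity $\binom nj$. Hence
$$\operatorname{rank}\Pi=\sum_{j\le\varepsilon n}\binom nj\le d^{\,h_2(\varepsilon)},$$
and (E.1) applies. That hypercubes separate coarse embeddability from Property A is due to Nowak (2007).

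**Part (c).** If $\varepsilon<\sigma/2$, then $\operatorname{rank}\Pi=1$ and (E.1) gives the bound on screens.

Apply the spectral gap inequality to the indicator of $U$. It shows that the average of $\delta_U$ over all $d^2$ ordered pairs is at most $1/\sigma$ times its average over edges. By linearity, every $\ell\in\mathrm{Lip}_S$ has average at most $1/\sigma$ over ordered pairs.

Markov's inequality leaves at least $(3d^2/4-d)/2\ge d^2/8$ pairs $i<j$ with $\ell_{ij}\le4/\sigma$. As $\sigma\le2$, these satisfy $1+\ell_{ij}\le6/\sigma$. Each contributes at least $\log^+\big(\sigma/(4200\varepsilon)\big)$ to the sum defining $\Lambda_S(350\varepsilon)$. ∎
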